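\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Half-Duplex Cooperative Scheme for the Gaussian MAC\\ with Mutually Confidential Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether two half-duplex users can gain from cooperation when neither may learn anything about the other's message. We consider the Gaussian multiple access channel (MAC) with independent noises, a schedule fixed in advance, and users who follow the protocol. Let $S_1,S_2$ be the signal-to-noise ratios (SNRs) at the destination and let $S=S_1+S_2$. If $S\to0$ and both inter-user SNRs are at least $\ln^6(1/S)$, a scheme with three time slots gives both users their single-user capacities up to $o(S^2)$. Its sum rate exceeds the classical MAC sum capacity by $S_1S_2/2+o(S^2)$ nats, and this is optimal. The scheme aligns the two codewords through a secure computation built on the noise of the inter-user links. In contrast, if $S\ge3.33$ and the inter-user links are at least as strong as the direct links, the secrecy capacity region is exactly the classical MAC region, however many slots are used. For all parameters, the gain in sum rate is below $0.123$ bit.
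\end{abstract}

\section{Introduction}

Transmitters that hear each other can reach rates outside the capacity region of the classical multiple access channel (MAC). Willems \cite{willems} determined this gain for conferencing encoders, and Sendonaris et al.\ \cite{sea} demonstrated it for full-duplex wireless users. Abu Al Haija and Vu \cite{av} obtained it in half-duplex mode with three time slots: the first user talks, the second user talks, and then both transmit together. They gave an outer bound in \cite{av2}, and Tuninetti \cite{tun} found the Gaussian capacity region to within a constant gap. In these schemes, the gain comes from a public part of each message, which the partner decodes and retransmits.

Users who share a destination may not wish to share their data. Liang and Poor \cite{lp} and Liu et al.\ \cite{lmys} studied the MAC in which a message must be hidden from the other user. Ekrem and Ulukus \cite{eu} and He and Yener \cite{hy} showed that an untrusted partner can raise secrecy rates by compress-forward relaying, which recovers part of the loss caused by overhearing. In half-duplex mode, this loss can be avoided altogether. Users who always transmit hear nothing, so the whole classical MAC region is achievable with perfect secrecy, as noted for a binary example in \cite{lmys}. The question is then whether users who do listen can go beyond that region with no public part at all. We know of no earlier Gaussian scheme that does so, nor of a converse that forbids it.

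In this paper, we show that the answer depends on the signal-to-noise ratio (SNR). When the total SNR $S$ at the destination tends to zero and the inter-user SNRs are at least $\ln^6(1/S)$, the three slots of \cite{av} suffice to remove the leading term of the multiple access interference. No scheme can do better. When $S\ge3.33$ and the inter-user links are no weaker than the direct links, no scheme on any fixed schedule gains anything. This range contains the powers of the numerical example in \cite{av}. The gain also vanishes if either inter-user link is absent.

In the scheme, each user modifies the signs of its signal according to a short key. The sum of the two keys is chosen to make the signals positively correlated, while each key alone is uniform and reveals nothing. Selecting a correlated pair from two lists of codewords is the coordination strategy of Noorzad, Effros and Langberg \cite{nel}, where a third node with access to the messages makes the selection. Here there is no such node. The users make the selection by secure computation, using the idea of Cr\'epeau and Kilian \cite{ck} that channel noise yields oblivious transfer. The pair of keys is a non-signaling correlation, an object closely related to oblivious transfer \cite{ww}. Such correlations are known to enlarge the capacity regions of discrete MACs when they are supplied for free \cite{lals,yj}. In our setting they must be produced over the channel itself, with less time and energy than they save. A sparse signal set makes this possible.

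Section \ref{sec:model} defines the channel, and Section \ref{sec:scheme} presents the scheme and its rates. Section \ref{sec:outer} gives the converse results, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Channel Model}\label{sec:model}

A schedule is a partition of the times $1,\ldots,n$ into sets $\mathcal I_1,\mathcal I_2,\mathcal I_3$, fixed before transmission. For $k=1,2$, only user $k$ transmits at the times in $\mathcal I_k$, while the other user has input zero and listens. Both users transmit and neither listens at the times in $\mathcal I_3$. The destination and the listening user receive, respectively,
\begin{align*}
Y_i&=X_{1i}+X_{2i}+N_i, && 1\le i\le n,\\
Z_i&=\sqrt{g_k}\,X_{ki}+N_i', && i\in\mathcal I_k,\ k=1,2.
\end{align*}
All noises are independent $\mathcal N(0,1)$. The power constraints are $\sum_i\E X_{ki}^2\le nS_k$ with $S_k>0$, and we put $S=S_1+S_2$. The inter-user SNRs are $g_1S_1$ and $g_2S_2$. This is the Gaussian channel of \cite{av} after scaling. In the notation used there,
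\[
S_k=\frac{K_{k0}^2P_k}{N_0},\qquad g_1=\frac{K_{12}^2N_0}{K_{10}^2N_1},\qquad g_2=\frac{K_{21}^2N_0}{K_{20}^2N_2}.
\]
A \emph{three-slot} schedule is one in which $\mathcal I_1,\mathcal I_2,\mathcal I_3$ are consecutive intervals, in this order.

User $k$ has a message $W_k$, uniform on $\lceil e^{nR_k}\rceil$ values, and private randomness $\omega_k$. These are independent of each other, across users, and of the noises. Each input of user $k$ is a function of $W_k$, $\omega_k$ and the symbols it has received so far. Its \emph{view} $V_k$ consists of $W_k$, $\omega_k$ and all its received symbols. A pair $(R_1,R_2)$ is achievable if there are schedules and codes for which the destination recovers $(W_1,W_2)$ from $Y^n$ with vanishing error probability and
\begin{equation}\label{eq:sec}
I(W_1;V_2)+I(W_2;V_1)\to0 .
\end{equation}
Thus the users follow the protocol, but may analyze all that they see. The secrecy capacity region $\mathcal C$ is the closure of the set of achievable pairs. Our converses need only that the left side of \eqref{eq:sec} is $o(n)$.

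Rates are in nats, and $C(x)=\frac12\ln(1+x)$. Using only $\mathcal I_3$ shows that $\mathcal C$ contains the classical region
\[
\mathcal C_{\rm MAC}=\{(R_1,R_2):\ 0\le R_k\le C(S_k),\ R_1+R_2\le C(S)\}.
\]

\section{A Confidential Half-Duplex Coding Scheme}\label{sec:scheme}

\subsection{Achievable Rates}

\begin{theorem}\label{th:low}
For every $\epsilon>0$ there is $S_\epsilon>0$ with the following property. If $S\le S_\epsilon$ and
\begin{equation}\label{eq:links}
\min(g_1S_1,g_2S_2)\ge\ln^6(1/S),
\end{equation}
then codes with three-slot schedules achieve a pair satisfying
\[
R_k\ge C(S_k)-\epsilon S^2,\qquad k=1,2 .
\]
\end{theorem}

Theorem \ref{th:outer} below shows that every achievable pair has $R_k\le C(S_k)$. Hence, as $S\to0$ under \eqref{eq:links}, the region $\mathcal C$ is a rectangle up to $o(S^2)$, and the secrecy sum capacity is
\begin{equation}\label{eq:sumcap}
C(S_1)+C(S_2)-o(S^2)=C(S)+\tfrac12S_1S_2+o(S^2).
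\end{equation}
In particular, $\mathcal C$ is strictly larger than $\mathcal C_{\rm MAC}$ if $S_1/S_2$ is fixed, \eqref{eq:links} holds and $S$ is small enough.

Because $R_k\le C(S_k)$, Theorem \ref{th:low} follows once the sum rate \eqref{eq:sumcap} is achieved. By passing to subsequences, it is enough to consider a sequence of channels satisfying \eqref{eq:links}, with $S\to0$ and $S_k/S\to\xi_k$, and to achieve
\begin{equation}\label{eq:goal}
\liminf_{S\to0}\frac{R_1+R_2-C(S)}{S^2}\ge\frac{\xi_1\xi_2}{2}-\epsilon'
\end{equation}
for any given $\epsilon'>0$. The classical scheme does this if $\xi_1\xi_2=0$, so we assume $\xi_1\xi_2>0$. In the analysis of the scheme, $O(\cdot)$ and $o(\cdot)$ refer to this sequence unless stated otherwise.

\subsection{Two Cryptographic Tools}

The first tool is an oblivious transfer. Such transfers over Gaussian channels are known \cite{isaka}. We need one that uses a single transmission in each direction, and we build it from Wyner's coset coding \cite{wyner}.

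\begin{lemma}\label{lem:ot}
There are absolute constants $a,c_0>0$ such that, for all large $\ell$, the following protocol exists. User 1 holds a bit $c$ and sends $2\ell$ symbols, which reach user 2 as $\pm a$ plus unit Gaussian noise. User 2 holds bits $\sigma_0,\sigma_1$ and computes a reply of $\ell$ bits. Moreover:
\begin{enumerate}
\item From the reply, user 1 recovers $\sigma_c$ with error probability at most $e^{-c_0\ell}$.
\item Given $c$ and the randomness of user 1, the law of the reply depends on $(\sigma_0,\sigma_1)$ only through $\sigma_c$.
\item For either value of $c$, the law of the signal received by user 2 has relative entropy at most $e^{-c_0\ell}$ with respect to one fixed law.
\end{enumerate}
\end{lemma}

The second tool reveals a function of a sum and nothing else. It is a randomized encoding of the kind developed in \cite{fkn,ik}.

\begin{lemma}\label{lem:look}
Let $p$ be a prime, $r\ge1$ and $F:\F_p\to\F_p$. Knowing $F$, one can draw jointly random maps $\Phi_1,\ldots,\Phi_r:\F_p\to\F_p^{p+1}$ with the following property. For all $x_1,\ldots,x_r$, the law of $(\Phi_1(x_1),\ldots,\Phi_r(x_r))$ depends on $(F,x_1,\ldots,x_r)$ only through $F(x_1+\cdots+x_r)$, and a fixed rule recovers this value from the tuple.
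\end{lemma}

Both lemmas are proved in Appendix \ref{app:tools}.

\subsection{Encoding Technique}

\subsubsection{Codebook generation}
Fix $\beta\in(0,1/4]$ and a positive integer $\lambda$, neither depending on $S$. Set
\[
\theta=\beta\sqrt{\xi_1\xi_2},\quad
q=\Big\lceil\frac{\lambda(\theta^2/2+\theta^4)}{\ln2}\Big\rceil,\quad
M=\lfloor\beta/S\rfloor,\quad L=\lambda M,\quad m=LM .
\]
Let $\mathcal A$ be the set of the $2M$ signed coordinate vectors of $\mathbb R^M$. An element of $\mathcal A$ is described by $b=\lceil\log_2M\rceil+1$ bits, of which the last gives the sign and the others the position. A \emph{block} is an element $A_k=(A_{k1},\ldots,A_{kL})$ of $\mathcal A^L$, and its $L$ components are called \emph{sections}.

User $k$ has an outer codebook of rate $r_k$ nats per block. Each codeword consists of $n'$ independent uniform blocks. User 2 indexes its codewords by $W_2$. User 1 indexes its codewords by $W_1$ and a uniform dummy index. The rates are chosen in Section \ref{sec:err}.

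Each section $j$ has a public label $\tau_j\in\F_2^q$, chosen in Appendix \ref{app:info}. For a pair of blocks, define
\[
z_j=\langle A_{1j},A_{2j}\rangle\in\{0,\pm1\},\qquad
\Gamma(t)=\sum_{j=1}^L(-1)^{\tau_j\cdot t}z_j,\quad t\in\F_2^q .
\]
Let $\nu$ be the number of nonzero $z_j$. For independent uniform blocks, its mean is $\lambda$.

The users need a maximizer of $\Gamma$, which we now express as a function of a sum. Put $B=4\lambda+1$ and choose a prime $p\in[2b,4b]$. For small $S$ we have $p\ge B^{2^q}$, and we regard $\F_2^q$ as a subset of $\F_p$. Write $[\tau]$ for the integer with binary digits $\tau$, and let
\begin{equation}\label{eq:x}
x=\sum_{j=1}^L z_jB^{[\tau_j]}\pmod p .
\end{equation}
If $\nu\le2\lambda$, the sums $\sum_{j:\tau_j=\tau}z_j$ lie in $[-2\lambda,2\lambda]$ and are the balanced base-$B$ digits of the sum in \eqref{eq:x}. Then $x$ determines these digits, and hence $\Gamma$. So there is a fixed map $f:\F_p\to\F_2^q$ such that $f(x)$ maximizes $\Gamma$ whenever $\nu\le2\lambda$.

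\subsubsection{Encoding}
We describe the processing of one pair of blocks $(A_1,A_2)$. All $n'$ pairs are processed in parallel with independent randomness, so three slots suffice for the whole codeword.

User 2 draws a uniform key $J_2\in\F_2^q$. The first two slots are meant to deliver to user 1 the key
\begin{equation}\label{eq:key}
J_1=J_2\oplus f(x).
\end{equation}
For this purpose, user 2 applies Lemma \ref{lem:look} at two levels.
\begin{itemize}
\item It first applies the lemma to $F(\cdot)=J_2\oplus f(\cdot)$ with $r=L$, and obtains maps $\Phi_j$. The vectors $\Phi_j(z_jB^{[\tau_j]})$ encode $J_1$.
\item For a bit $u$, let $d_{jt}(u)=0$ if $u$ equals bit $t$ of $A_{2j}$. Otherwise, let $d_{jt}(u)=2$ for $t<b$ and $d_{jb}(u)=1$. If $a_{j1},\ldots,a_{jb}$ are the bits of $A_{1j}$, the integer $\sum_td_{jt}(a_{jt})$ lies in $[0,p-1]$. It equals $0$ when $z_j=1$, equals $1$ when $z_j=-1$, and is larger when $z_j=0$. Thus coordinate $i$ of $\Phi_j(z_jB^{[\tau_j]})$ is a function $F_{ji}$ of this sum, and user 2 knows $F_{ji}$. It applies the lemma to each $F_{ji}$ independently, with $r=b$, and obtains maps $\Phi_{jit}$.
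\end{itemize}
For each $(j,i,t)$, user 2 offers the two strings $\Phi_{jit}(d_{jt}(0))$ and $\Phi_{jit}(d_{jt}(1))$, and user 1 selects one with the choice bit $a_{jt}$. This is done bit by bit with Lemma \ref{lem:ot}, taking $\ell=\lceil4c_0^{-1}\ln M\rceil$. The number of transfers is
\[
n_T=Lb(p+1)^2\lceil\log_2p\rceil=O(M\ln^3M\,\ln\ln M).
\]
In the first slot, user 1 sends its symbols for all the transfers. In the second slot, user 2 sends each reply bit as one antipodal symbol with received amplitude $\sqrt{8\ln M}$. Together these take
\[
m_0=3\ell n_T=O(M\ln^5M)=o(m)
\]
channel uses. The energy received over either inter-user link is $O(\ell n_T\ln M)=o(M\ln^6M)$. By \eqref{eq:links} and $M\le1/S$, the energy spent by user $k$ is a deterministic number
\begin{equation}\label{eq:energy}
E_k=o(MS_k)=o(1).
\end{equation}

The third slot takes $m$ channel uses. User $k$ spends its remaining energy there, at power $S_k'=((m+m_0)S_k-E_k)/m$. In section $j$ it sends the vector
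\begin{equation}\label{eq:signal}
\sqrt{\beta_k}\,(-1)^{\tau_j\cdot J_k}A_{kj},\qquad \beta_k=MS_k',
\end{equation}
where user 1 substitutes its estimate $\hat J_1$ for $J_1$. The power constraints hold with equality. We have $S_k'/S_k\to1$ and $\beta_k\to\beta\xi_k$. If $\hat J_1=J_1$, the inner product of the two signals is $\sqrt{\beta_1\beta_2}\,\Gamma(f(x))$. Table I summarizes the scheme.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & first slot, $2\ell n_T$ uses & second slot, $\ell n_T$ uses & third slot, $m$ uses\\
\hline
user 1 & sends hidden choice bits & listens, computes $\hat J_1$ & sends $A_1$ with key $\hat J_1$\\
\hline
user 2 & listens & sends the replies & sends $A_2$ with key $J_2$\\
\hline
destination & -- & -- & records $\mathbf Y\in\mathbb R^m$\\
\hline
\end{tabular}\\[2mm]
{\small Table I: Processing of one pair of blocks.}
\end{center}

\subsection{Decoding Technique}

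\subsubsection{Decoding at the users}
User 2 decodes nothing and only forms its replies. User 1 takes hard decisions on the replies and recovers the selected strings by Lemma \ref{lem:ot}. It then applies the rule of Lemma \ref{lem:look} at both levels to get $\hat J_1$. If any step returns an invalid value, it sets $\hat J_1=0$.

\subsubsection{Decoding at the destination}
The destination ignores the first two slots. It sees $n'$ uses of a memoryless MAC with finite inputs $A_1,A_2$ and output $\mathbf Y$, and it decodes the two outer codewords by joint maximum likelihood.

\subsection{Error and Secrecy Analysis}\label{sec:err}

\subsubsection{Secrecy of user 2}
Fix $A_1$, $A_2$ and the randomness of user 1. By part 2 of Lemma \ref{lem:ot}, what user 1 receives depends on the data of user 2 only through the selected strings. By Lemma \ref{lem:look} at the inner level, the law of these strings depends only on the vectors $\Phi_j(z_jB^{[\tau_j]})$. By the same lemma at the outer level, the law of those vectors depends only on $J_1$. Finally, $J_1$ is uniform for every $(A_1,A_2)$ by \eqref{eq:key}. So the law of what user 1 receives does not depend on $A_2$. The blocks are processed independently, and therefore $I(W_2;V_1)=0$ for every pair of outer codebooks.

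\subsubsection{Secrecy of user 1 and reliability}
From now on, $A_1$ and $A_2$ are independent and uniform. The first-slot observation $\mathbf Z$ of user 2 is the output of a channel whose only input is $A_1$. Part 3 of Lemma \ref{lem:ot} gives
\[
I(A_1;\mathbf Z)\le\delta:=n_TM^{-4}=o(1).
\]
By the MAC coding theorem, there are rates with $r_1+r_2\ge I(A_1,A_2;\mathbf Y)-\delta$ for which the error probability, averaged over the codebooks, vanishes as $n'\to\infty$. Give rate $\min(r_1,2\delta)$ to the dummy index. If $r_1\le2\delta$, user 1 has no message to hide. Otherwise we use the soft covering bound \cite{hayashi}. With $\imath$ the information density of $(A_1,\mathbf Z)$, it states that the codebook average of $I(W_1;\mathbf Z^{n'})$ is at most
\[
t^{-1}\big(e^{-2\delta t}\,\E e^{t\imath}\big)^{n'},\qquad 0<t\le1 .
\]
Since $\imath$ is bounded above and $\E\imath\le\delta$, this tends to zero for small $t$. Also $I(W_1;V_2)=I(W_1;\mathbf Z^{n'})$, because $(W_2,\omega_2)$ is independent of $(W_1,\mathbf Z^{n'})$. Hence some codebooks are reliable and satisfy \eqref{eq:sec}, with
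\begin{equation}\label{eq:rate}
(m+m_0)(R_1+R_2)\ge I(A_1,A_2;\mathbf Y)-3\delta .
\end{equation}

\subsubsection{Errors in the key}
Each transfer and each reply bit fails with probability at most $M^{-4}$. So $\zeta=\Pr(\hat J_1\ne J_1)\le n_T(\ell+1)M^{-4}=o(M^{-2})$. Let $\mathbf Y^\circ$ be the output obtained with the same noise and the correct key $J_1$. It equals $\mathbf Y$ unless $\hat J_1\neq J_1$. Conditioning on the indicator of this event gives
\begin{equation}\label{eq:fail}
I(A_1,A_2;\mathbf Y^\circ)\le I(A_1,A_2;\mathbf Y)+h_b(\zeta)+2\zeta L\ln(2M)=I(A_1,A_2;\mathbf Y)+o(1),
\end{equation}
where $h_b$ is the binary entropy.

\subsubsection{The sum rate}
Put $S'=S_1'+S_2'$. The next lemma is proved in Appendix \ref{app:info}.

\begin{lemma}\label{lem:info}
The labels $\tau_j$ can be chosen so that
\[
I(A_1,A_2;\mathbf Y^\circ)\ge mC(S')+\lambda\theta(\theta-\epsilon_\lambda)-(1+4\sqrt\beta)\,q\ln2-16\lambda\beta^4-o(1).
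\]
Here $\epsilon_\lambda$ depends only on $\theta$ and $\lambda$, and it tends to zero as $\lambda\to\infty$.
\end{lemma}

By \eqref{eq:energy}, $mS'=(m+m_0)S-o(1)$. Both $mS'^2$ and $(m+m_0)S^2$ tend to $\lambda\beta^2$. The expansion $C(s)=s/2-s^2/4+O(s^3)$ then gives
\[
mC(S')=(m+m_0)C(S)+o(1),
\]
so the cost of the first two slots is negligible. Combining this with \eqref{eq:rate}, \eqref{eq:fail} and Lemma \ref{lem:info}, we obtain
\[
\liminf_{S\to0}\frac{R_1+R_2-C(S)}{S^2}\ge
\frac{\theta(\theta-\epsilon_\lambda)-(1+4\sqrt\beta)(q/\lambda)\ln2-16\beta^4}{\beta^2}.
\]
As $\lambda\to\infty$, the right side tends to $\beta^{-2}[\theta^2-(1+4\sqrt\beta)(\theta^2/2+\theta^4)-16\beta^4]$. As $\beta\to0$, this tends to $\xi_1\xi_2/2$. This proves \eqref{eq:goal} and Theorem \ref{th:low}.

\section{Limits of Confidential Cooperation}\label{sec:outer}

\subsection{Capacity Region and Outer Bound}
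The following results hold for arbitrary fixed schedules, with any number of alternations between the users. They are proved in Appendix \ref{app:conv}.

\begin{theorem}\label{th:high}
We have $\mathcal C=\mathcal C_{\rm MAC}$ in each of the following cases, where $g=\min(g_1,g_2)$:
\begin{enumerate}
\item[(a)] $g\ge1$ and $S\ge3/\ln2-1=3.328\ldots$;
\item[(b)] $g>0$ and $\ln(1+S)-\dfrac{S}{1+S}\ge\ln\Big(2+\dfrac3{2g}\Big)$;
\item[(c)] $g=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:outer}
For all channel parameters, every pair in $\mathcal C$ satisfies $R_k\le C(S_k)$ for $k=1,2$, and
\[
R_1+R_2\le\max_{0\le\rho<1}\Big\{C\big(S+2\rho\sqrt{S_1S_2}\big)+\tfrac12\ln(1-\rho^2)\Big\}\le C(S)+\tfrac12\ln\tfrac{32}{27}.
\]
\end{theorem}

\subsection{Comparison with Partial Decode-Forward Relaying}
The numerical example of \cite{av} has $S_1=S_2=2$ and $g_1=g_2=K_{12}^2$. Without secrecy, its rate region grows with $K_{12}$, and full cooperation would add $C(8)-C(4)$, about $0.42$ bit, to the sum rate. By Theorem \ref{th:high}(a), none of this gain is available under \eqref{eq:sec}, for any $K_{12}\ge1$. By Theorem \ref{th:high}(b), the same is true for any fixed channel gains once the power is large enough. Theorem \ref{th:outer} limits the gain to less than $0.123$ bit in all remaining cases.

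The two kinds of cooperation also use the inter-user links differently. Decode-forward relaying can benefit from a single link, whereas Theorem \ref{th:high}(c) shows that confidential cooperation needs both. Moreover, our scheme relies on the noise. As $g_1$ grows, user 1 lowers its first-slot power so that the received amplitude stays equal to $a$.

\section{Conclusion}\label{sec:conc}
Half-duplex users can exceed the classical Gaussian MAC sum capacity without learning each other's messages. At low SNR and under \eqref{eq:links}, three slots attain the secrecy capacity region up to $o(S^2)$. For $S\ge3.33$ and $g_1,g_2\ge1$, that region is exactly the classical one. The low-SNR result is asymptotic, and the threshold $S_\epsilon$ given by our proof is extremely small. We have not determined the region at intermediate SNR, or whether the growth in \eqref{eq:links} is necessary.

\appendices

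\section{Proofs of the Cryptographic Lemmas}\label{app:tools}

\subsection{Proof of Lemma \ref{lem:ot}}
Arithmetic on bits is modulo 2. Fix a binary $d\times\ell$ matrix $H$ and a vector $h\in\F_2^\ell$. Encode a bit $c$ as $\mathrm{Enc}(c)=wH+ch$, with a fresh uniform $w\in\F_2^d$.

User 1 draws $v=\mathrm{Enc}(c)$ and an independent uniform $u\in\F_2^\ell$, and sends $u$ and $u+v$ antipodally. The hard decisions of user 2 are $y_0=u+e_0$ and $y_1=u+v+e_1$. The error bits are i.i.d.\ with parameter $p_a=\Pr(\mathcal N(0,1)>a)$. By symmetry, they are independent of the data of user 1. User 2 puts $s=\sigma_0+\sigma_1$ and replies with $y_s+\mathrm{Enc}(\sigma_0)$.

Let $w'$ be the randomness in the last encoding. Since $\sigma_0+sc=\sigma_c$, the reply equals
\[
u+(sw+w')H+\sigma_ch+e_s .
\]
Given $(c,u,w)$, the vector $sw+w'$ is uniform, and $e_s$ is independent of it with a law that does not depend on $s$. This proves part 2.

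Now draw $H$ and $h$ uniformly. User 1 removes $u$ and decodes the linear code generated by $H$ and $h$ by maximum likelihood. Put $\gamma=2\sqrt{p_a(1-p_a)}$. By the union--Bhattacharyya bound, for every input the error probability is at most $\sum_{(w,c)\ne0}\gamma^{\mathrm{wt}(wH+ch)}$. The mean of this sum is at most
\begin{equation}\label{eq:ot1}
2^{d+1}\big((1+\gamma)/2\big)^\ell .
\end{equation}

Let $\mu$ be the law of the $2\ell$ real observations $(o_i,o_i')_{i\le\ell}$ when all transmitted bits are independent and uniform. Put $t_i=\tanh(ao_i)\tanh(ao_i')$. After averaging over $u$, the observations given $v$ have density $\prod_i(1+(-1)^{v_i}t_i)$ with respect to $\mu$. Under $\mu$, the $t_i$ are independent with mean zero and variance $\kappa\le a^4(1+a^2)^2$. So the law $P_c$ of the observations given $c$ satisfies
\[
1+\chi^2(P_c\|\mu)=\E\prod_i\big(1+(-1)^{v_i+v_i'}\kappa\big),
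\]
where $v,v'$ are independent encodings of $c$. The vector $v+v'$ has the law of $wH$, whatever $c$ is. For each $w\ne0$, the vector $wH$ is uniform when $H$ is. Hence the mean of $\chi^2(P_c\|\mu)$ over $H$ is at most
\begin{equation}\label{eq:ot2}
2^{-d}(1+\kappa)^\ell .
\end{equation}

As $a\to0$, we have $\gamma=1-a^2/\pi+O(a^4)$ and $\kappa=O(a^4)$. We can therefore fix $a>0$ and $r_0$ with $1+\kappa<2^{r_0}<2/(1+\gamma)$. For $d=\lfloor r_0\ell\rfloor$, both \eqref{eq:ot1} and \eqref{eq:ot2} are exponentially small in $\ell$. So some $(H,h)$ makes the error bound and $\chi^2$ exponentially small together. Since $D(P_c\|\mu)\le\chi^2(P_c\|\mu)$, parts 1 and 3 follow. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:look}}
Draw $s$ and $\Delta_y$, $y\in\F_p$, independently and uniformly from $\F_p$. Then draw $\mu_1,\ldots,\mu_r\in\F_p^{p+1}$ uniformly subject to
\[
\sum_j\mu_j=\Big(s,\ \big(\Delta_y(s-y)+F(y-s)\big)_{y\in\F_p}\Big).
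\]
Let $\Phi_j(x)=x\,(1,(\Delta_y)_y)+\mu_j$. Given their sum, the vectors $\Phi_j(x_j)$ are uniform among all tuples with that sum. With $u=s+\sum_jx_j$, the sum is
\[
\Big(u,\ \big(\Delta_y(u-y)+F(y-s)\big)_{y\in\F_p}\Big).
\]
Here $u$ is uniform. Given $u$, the entry indexed by $y=u$ equals $F(\sum_jx_j)$, and the other entries are independent and uniform. This proves both claims. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:info}}\label{app:info}

Let $\mathbf X=(\mathbf X_1,\mathbf X_2)$ be the signals \eqref{eq:signal} with the correct keys. Let $P_X$ and $P_Y$ be the laws of $\mathbf X$ and $\mathbf Y^\circ$. Let $Q_X$ and $Q_Y$ be the corresponding laws when both keys are replaced by zero. Under $Q_X$, all $2L$ sections are independent and uniform. Let $G$ be the law $\mathcal N(0,(1+S')I_m)$.

Given $(A_1,A_2)$, the signals are determined by the $q$ bits of $J_2$. Hence $I(A_1,A_2;\mathbf Y^\circ)\ge I(\mathbf X;\mathbf Y^\circ)-q\ln2$. We also have $\E\|\mathbf Y^\circ\|^2=m(1+S')+2\E\langle\mathbf X_1,\mathbf X_2\rangle$. Writing $h(\mathbf Y^\circ)=-\E\ln G(\mathbf Y^\circ)-D(P_Y\|G)$, we get
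\begin{equation}\label{eq:main}
I(A_1,A_2;\mathbf Y^\circ)\ge mC(S')+\frac{\sqrt{\beta_1\beta_2}}{1+S'}\,\E\,\Gamma(f(x))-q\ln2-D(P_Y\|G).
\end{equation}
Let $D_2(Q\|G)=\ln\int Q^2/G$ be the R\'enyi divergence of order two. By Jensen's inequality,
\begin{equation}\label{eq:tri}
D(P_Y\|G)=2D(P_Y\|Q_Y)+\E_{P_Y}\ln\frac{Q_Y^2}{P_YG}\le2D(P_Y\|Q_Y)+D_2(Q_Y\|G).
\end{equation}
We bound the correlation and the two divergences in turn.

\subsection{The Correlation}
Draw the labels $\tau_j$ independently and uniformly. The count $\nu$ is binomial with mean $\lambda$ and variance at most $\lambda$. So $|\nu-\lambda|\le\lambda^{2/3}$ except with probability at most $\lambda^{-1/3}$.

Condition on the set $\{j:z_j\ne0\}$, with $\nu$ in this range. The nonzero $z_j$ are independent uniform signs. For $t\ne t'$, the bits $\tau_j\cdot(t\oplus t')$ are uniform and independent of the signs $(-1)^{\tau_j\cdot t}z_j$. Thus the $2^q$ variables $\Gamma(t)$ are pairwise independent, and each is a sum of $\nu$ independent uniform signs. By Cram\'er's theorem, as $\nu\to\infty$,
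\[
-\frac1\nu\ln\Pr(\Gamma(t)\ge\theta\nu)\to\sum_{i\ge1}\frac{\theta^{2i}}{2i(2i-1)}<\frac{\theta^2}2+\theta^4 .
\]
By the choice of $q$, the expected number of $t$ with $\Gamma(t)\ge\theta\nu$ tends to infinity with $\lambda$, uniformly over the stated range of $\nu$. By pairwise independence and Chebyshev's inequality, such a $t$ exists with probability tending to one. Since $\nu\le2\lambda$, the map $f$ returns a maximizer of $\Gamma$.

It follows that $\Gamma(f(x))\ge\theta(\lambda-\lambda^{2/3})$ outside an event of probability at most $\delta_\lambda$, where $\delta_\lambda\to0$ and $\delta_\lambda$ does not depend on $M$. On that event, use $\Gamma\ge-\nu$, the bound $\E\nu^2\le\lambda^2+\lambda$ and the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:corr}
\E\,\Gamma(f(x))\ge(1-\delta_\lambda)\theta(\lambda-\lambda^{2/3})-\sqrt{\delta_\lambda(\lambda^2+\lambda)}=:\lambda(\theta-\epsilon_\lambda).
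\end{equation}
Fix labels for which \eqref{eq:corr} holds. The next two bounds hold for all labels.

\subsection{The Divergence Caused by the Keys}
For each of the $2^{2q}$ pairs of keys, exactly one pair of blocks produces a given value of $\mathbf X$. Since $J_2$ is uniform and independent of the blocks, $P_X\le2^qQ_X$. So $D(P_X\|Q_X)\le q\ln2$.

We use the following contraction inequality \cite{pw}. If any two conditional output laws of a channel are within total variation distance $\eta$, then the relative entropy between two output laws is at most $\eta$ times that between the input laws. In one section, the noiseless output has norm at most $\sqrt{2(\beta_1+\beta_2)}$. Two standard Gaussian laws whose means are at distance $r$ are within total variation distance $r/\sqrt{2\pi}$. So we may take $\eta=2\sqrt\beta$ for small $S$.

Let $X_j$ and $Y_j$ denote here the input pair and the output in section $j$. The chain rule, convexity along the Markov chain $Y^{j-1}-X^{j-1}-Y_j$, and the product form of $Q_X$ give
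\begin{align}
D(P_Y\|Q_Y)&=\sum_j\E D(P_{Y_j|Y^{j-1}}\|Q_{Y_j})\le\sum_j\E D(P_{Y_j|X^{j-1}}\|Q_{Y_j})\nonumber\\
&\le\eta\sum_j\E D(P_{X_j|X^{j-1}}\|Q_{X_j})=\eta D(P_X\|Q_X)\le2\sqrt\beta\,q\ln2 .\label{eq:sdpi}
\end{align}

\subsection{The Divergence Caused by Sparse Signaling}
Suppose that $Ms\le1$, and let $U,U'$ be independent and uniform on $\sqrt{Ms}\,\mathcal A$. Let $Q_s$ be the law of $U$ plus standard Gaussian noise, and let $G_s=\mathcal N(0,(1+s)I_M)$. Gaussian integration gives
\[
\int\frac{Q_s^2}{G_s}=\Big(1+\frac{s^2}{1+2s}\Big)^{M/2}\,\E\exp\Big(\frac{(1+s)\langle U,U'\rangle-Ms^2}{1+2s}\Big).
\]
The inner product equals each of $\pm Ms$ with probability $1/(2M)$, and is zero otherwise. Since $\cosh y-1\le y^2/2+y^4$ on $[0,1]$,
\[
D_2(Q_s\|G_s)\le-\frac{Ms^2}{2(1+2s)}+\frac{\cosh(Ms)-1}{M}\le Ms^3+M^3s^4 .
\]

Split the noise at the destination into two independent halves, and attach one half to each user. Put $s_k=2S_k'$, so that $Ms_k=2\beta_k\le1$ for small $S$. A section of $Q_Y$ is then the image of $Q_{s_1}\times Q_{s_2}$ under $(y,y')\mapsto(y+y')/\sqrt2$. A section of $G$ is the image of $G_{s_1}\times G_{s_2}$ under the same map. Additivity and data processing for $D_2$ give
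\begin{equation}\label{eq:d2}
D_2(Q_Y\|G)\le\lambda\sum_{k=1}^2\big(M^2s_k^3+M^4s_k^4\big)\le16\lambda\beta^4+o(1).
\end{equation}
Substitute \eqref{eq:tri}--\eqref{eq:d2} into \eqref{eq:main}. Since $\sqrt{\beta_1\beta_2}/(1+S')\to\theta$, the lemma follows. \hfill$\blacksquare$

\section{Proofs of the Converse Results}\label{app:conv}

In this appendix the channel is fixed, and $o(n)$ refers to $n\to\infty$. Write $W=(W_1,W_2)$. Each $X_k^n$ is a function of $V_k$, and $(V_1,V_2)$ is independent of the noise $N^n$. Put
\[
s_i=\E X_{1i}^2+\E X_{2i}^2,\qquad w_i=\E(X_{1i}+X_{2i})^2,
\]
so that $\sum_is_i\le nS$.

For any side information $T$, we have $I(W;T)\le I(W_1;T,V_2)+I(W_2;T,V_1)$. Fano's inequality and the secrecy constraint therefore give
\begin{equation}\label{eq:genie}
n(R_1+R_2)\le\Lambda(T)+I(W;Y^n|T)+o(n),\qquad \Lambda(T)=I(V_1;T|V_2)+I(V_2;T|V_1),
\end{equation}
where the $o(n)$ term does not depend on $T$. The two terms of $\Lambda$ are coordinates of the region of tension, which Prabhakaran and Prabhakaran \cite{pp} introduced to bound the efficiency of secure sampling.

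\subsection{Proof of Theorem \ref{th:outer}}
Fano's inequality and secrecy give
\[
nR_1\le I(W_1;Y^n|V_2)+o(n)\le\sum_i\big[h(X_{1i}+N_i)-h(N_i)\big]+o(n)\le nC(S_1)+o(n).
\]
The bound on $R_2$ is symmetric.

For the sum rate, we take for $T$ a noisier copy of the output. This device is due to Ozarow \cite{oz} and was applied to a Gaussian MAC with dependent inputs in \cite{kl}. Put $\bar S=\sqrt{S_1S_2}$, and define $\rho\in[-1,1]$ by $\sum_i\E X_{1i}X_{2i}=n\rho\bar S$. Then $\sum_iw_i\le nw$, where $w=S+2\rho\bar S$. If $\rho\le0$, then $I(W;Y^n)\le nC(S)$, and there is nothing more to prove.

Let $\rho>0$. Let $T$ be $Y^n$ plus independent white Gaussian noise of variance $v-1\ge0$. The average power of $X_{1i}-\rho\sqrt{S_1/S_2}\,X_{2i}$ is at most $S_1(1-\rho^2)$, and likewise with the users exchanged. Hence
\[
\Lambda(T)\le nC\big(S_1(1-\rho^2)/v\big)+nC\big(S_2(1-\rho^2)/v\big).
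\]
Gaussian laws maximize conditional entropy for given second moments, and $C(y)-C(y/v)$ is increasing and concave in $y$. Therefore
\[
I(W;Y^n|T)\le\sum_i\big[C(w_i)-C(w_i/v)\big]\le n\big[C(w)-C(w/v)\big].
\]

Let $\rho^*\in(0,1)$ solve $(1-\rho^2)\bar S=\rho$. If $\rho\le\rho^*$, choose $v=(1-\rho^2)\bar S/\rho\ge1$. This value satisfies
\[
\big(v+S_1(1-\rho^2)\big)\big(v+S_2(1-\rho^2)\big)=v(v+w)(1-\rho^2).
\]
The two bounds then add up to $n[C(w)+\frac12\ln(1-\rho^2)]$. If $\rho>\rho^*$, choose $v=1$. The resulting bound decreases in $\rho$, so it is at most the bound just found at $\rho^*$. With \eqref{eq:genie}, this proves the first sum-rate inequality. The second follows from $1+w\le(1+S)(1+\rho)$ and $(1+\rho)(1-\rho^2)\le32/27$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:high}}
By Theorem \ref{th:outer}, only the bound $R_1+R_2\le C(S)$ remains to be shown.

\emph{Case (c).} Suppose that $g_2=0$, so that user 1 hears only noise. Let $T=(Z_i)_{i\in\mathcal I_1}$. Then $V_2=(W_2,\omega_2,T)$, and $(W_2,\omega_2)$ is independent of $(V_1,T)$. So $I(W;T)=I(W_1;T)=o(n)$, and the two inputs are independent given $T$. It follows that
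\[
n(R_1+R_2)\le I(W;Y^n|T)+o(n)\le\sum_iC(s_i)+o(n)\le nC(S)+o(n).
\]
The case $g_1=0$ is symmetric.

\emph{Cases (a) and (b).} We add two instances of \eqref{eq:genie}. For $i\in\mathcal I_k$, $k=1,2$, write $N_i'=N_i^a+N_i^b$ with independent $\mathcal N(0,1/2)$ terms, and let $U_i=\sqrt{g_k}X_{ki}+N_i^a$. Define
\[
T^{(1)}=(Y_i)_{i\notin\mathcal I_3},\qquad T^{(2)}=(Y_i,U_i)_{i\notin\mathcal I_3}.
\]

We first bound $\Lambda$. The pair $(V_1,V_2)$ determines, and is determined by, the messages, the private randomness and the noises $N_i'$. Given this pair, the components $T_i$ of either choice of $T$ are independent, and the law of $T_i$ depends only on $(X_{ki},Z_i)$. One user knows $X_{ki}$ and the other knows $Z_i$. Subadditivity of $h(T|V_1)$ and $h(T|V_2)$ thus yields
\[
\Lambda(T)\le\sum_{k=1}^2\sum_{i\in\mathcal I_k}\big[I(X_{ki};T_i|Z_i)+I(Z_i;T_i|X_{ki})\big].
\]
The input $X_{ki}$ is independent of the noises at time $i$, and for a given second moment the first term is largest when $X_{ki}$ is Gaussian. With $s=s_i$, the bracket is therefore at most
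\[
\frac12\ln\frac{1+s+g_ks}{1+g_ks}\quad\text{for }T^{(1)},\qquad
\frac12\ln\frac{1+s+2g_ks}{1+g_ks}+\frac12\ln2\quad\text{for }T^{(2)}.
\]
Put $u=1/(1+g_ks)$. By the inequality of arithmetic and geometric means, the sum of these two quantities is
\begin{equation}\label{eq:listen}
\ln\Big(2\sqrt{(1+su)\big(1+\tfrac12(s-1)u\big)}\Big)\le\ln\Big(2+\frac{3s-1}{2(1+g_ks)}\Big).
\end{equation}

Let $\psi(s)=\ln(1+S)+(s-S)/(1+S)$ be the tangent to $\ln(1+s)$ at $S$. We claim that \eqref{eq:listen} is at most $\psi(s)$. In case (a), we have $3s-1\le s(1+s)\le s(1+g_ks)$. So \eqref{eq:listen} is at most
\[
\ln(4+s)-\ln2\le\psi(s+3)-\ln2=\psi(s)+\frac3{1+S}-\ln2\le\psi(s).
\]
In case (b), it is at most $\ln(2+3/(2g))\le\psi(0)\le\psi(s)$. In both cases,
\begin{equation}\label{eq:part1}
\Lambda(T^{(1)})+\Lambda(T^{(2)})\le\sum_{i\notin\mathcal I_3}\psi(s_i).
\end{equation}

We next show, by induction on time, that $V_1$ and $V_2$ are independent given $T^{(2)}$. The views are independent at the start, and they do not change at times in $\mathcal I_3$. At a time in $\mathcal I_k$, $k=1,2$, the pair $(Y_i,U_i)$ is generated from the current view of user $k$ and fresh noise. Conditioning on it multiplies the joint law of the views by a factor that depends on this view alone, which preserves independence. The other view is then extended by $Z_i=U_i+N_i^b$. Since $U_i$ is given and $N_i^b$ is fresh, independence is again preserved.

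For $i\in\mathcal I_3$, put $\mu_{ki}=\E[X_{ki}|T^{(2)}]$ and $v_i=\E\,\mathrm{Var}(X_{1i}+X_{2i}|T^{(2)})$. Conditional independence gives
\[
w_i=s_i+2\E\mu_{1i}\mu_{2i},\qquad v_i=s_i-\E\mu_{1i}^2-\E\mu_{2i}^2,
\]
so that $w_i+v_i\le2s_i$. The noises $N_i$, $i\in\mathcal I_3$, are independent of $(V_1,V_2,T^{(2)})$. Hence
\begin{equation}\label{eq:part2}
I(W;Y^n|T^{(1)})+I(W;Y^n|T^{(2)})\le\sum_{i\in\mathcal I_3}\big[C(w_i)+C(v_i)\big]\le\sum_{i\in\mathcal I_3}\ln(1+s_i)\le\sum_{i\in\mathcal I_3}\psi(s_i).
\end{equation}
Finally, \eqref{eq:genie}, \eqref{eq:part1} and \eqref{eq:part2} give
\[
2n(R_1+R_2)\le\sum_{i=1}^n\psi(s_i)+o(n)\le n\ln(1+S)+o(n),
\]
which is the required bound. \hfill$\blacksquare$

\end{document}
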